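# The Optimal Mutual Coherence of Projected Gaussian Dictionaries with Constant Redundancy

Claude

*Autonomous unpublished manuscript*

## Abstract

Lu, Li and Lin design a projection $P\in\mathbb R^{m\times d}$ for compressed sensing by directly minimizing the mutual coherence of $PD$, where $D\in\mathbb R^{d\times n}$ is a given dictionary. They test it on Gaussian dictionaries with $n=2d$ and use the Welch bound as a benchmark. We determine how far any such design can go asymptotically. Suppose that $D$ is Gaussian, $d/n\to q\in(0,1)$, and $n^\gamma\le m\le n^{1-\gamma}$ for a fixed $\gamma>0$. We prove that, in probability,
$$\inf_P\mu(PD)=(1+o(1))\sqrt{\frac{2(1-q^2)\log(n/m)}{m}}.$$
In this range every projection misses the Welch bound by an unbounded factor, and optimization improves on a random projection by an explicit bounded factor. The upper bound comes from an algebraic frame that is projected onto the row space of $D$ and then corrected. The lower bound places no condition on the column norms or the conditioning of $PD$.

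## 1. Introduction

In Compressed Sensing (CS), a signal $x=D\alpha$ with sparse coefficients $\alpha$ is observed through $y=Px$. The dictionary $D\in\mathbb R^{d\times n}$ is given, and the projection $P\in\mathbb R^{m\times d}$ may be designed. The decoder works with the effective dictionary $M=PD$.

**Definition 1.** The mutual coherence of a matrix with nonzero columns $M_1,\dots,M_n$ is
$$\mu(M)=\max_{i\ne j}\frac{|\langle M_i,M_j\rangle|}{|M_i|\,|M_j|}.$$

**Theorem 1** [1, 2]. *If $\|\alpha\|_0<\frac12(1+1/\mu(M))$ and $M$ has unit columns, then Basis Pursuit and Orthogonal Matching Pursuit both recover $\alpha$ from $M\alpha$.*

The best guarantee of this kind for a given dictionary is therefore determined by
$$\mu_m(D)=\inf\{\mu(PD):P\in\mathbb R^{m\times d},\ PD\text{ has no zero column}\}.$$
We compute this quantity asymptotically for Gaussian dictionaries of constant redundancy.

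### 1.1. Related Work

#### 1.1.1. The Algorithms of Elad and of Lu et al.

Elad [3] proposed to optimize $P$ through an averaged coherence. Lu, Li and Lin [4] minimize the coherence itself. Their model DMCM ranges over all matrices $M$ with unit columns, and their model DMCM-P ties $M$ to $PD$. They study convergence to a critical point of a smoothed, penalized objective, which does not identify the optimal value. For square $P$ preserving the column norms, Sasmal et al. [5] give conditions for a strict decrease in coherence.

#### 1.1.2. The Bounds of Welch and Alon

The Welch bound [6] is $\mu(M)\ge\sqrt{(n-m)/(m(n-1))}$. Alon's bound [7] is stronger for very large $n$, but both have order $m^{-1/2}$ when $n$ is polynomial in $m$. Algebraic frames attain this order (see Section 2). A lower bound of larger order must therefore use the dictionary.

#### 1.1.3. Random Projections and the Embedding of Jain

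If $D$ is Gaussian and $P$ has orthonormal rows independent of $D$, then $PD$ is Gaussian. Its coherence is $(2+o(1))\sqrt{\log n/m}$ when $\log n=o(m)$ [8].

Alon and Klartag [9] used Gaussian measures of slabs to replace $\log n$ by $\log(2+n/m)$ in a bipartite dimension reduction problem. Jain [10] recently obtained distortion $1+O(\sqrt{\log(2+n/m)/m})$ with a linear map for any $n$ points. This order is optimal for worst-case point sets [9, 11]. Those lower bounds require prescribed inner products to be preserved, so they do not bound $\mu_m(D)$ from below. These results also leave the leading constant undetermined.

### 1.2. Contributions

Throughout, $q\in(0,1)$ and $\gamma\in(0,\frac12]$ are fixed, $D$ has independent standard normal entries, and
$$n\to\infty,\qquad d/n\to q,\qquad n^\gamma\le m\le n^{1-\gamma}.\tag{1}$$
Put
$$\mu_*=\sqrt{\frac{2(1-q^2)\log(n/m)}{m}}.$$

**Theorem 2.** *Under (1), $\mu_m(D)/\mu_*\to1$ in probability.*

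The formula can be read as follows. Projecting a very incoherent frame $S$ onto the row space of $D$ gives, after rescaling, nearly $\sqrt q\,S+\sqrt{1-q}\,G$ with $G$ Gaussian. The noise in its normalized inner products has variance $(1-q^2)/m$. Almost $m$ outliers per column can then be corrected, which gives the factor $\log(n/m)$. Section 2 carries out this construction, and Section 3 proves that no projection does asymptotically better.

**Notation.** We write $\ell=\log n$, and $\tilde O(x)$ means $O(x\ell^C)$. The positive constants $c,C$ may depend on $q,\gamma$ and a fixed accuracy $\varepsilon$. The operator, Frobenius, nuclear and Schatten-4 norms are $\|\cdot\|$, $\|\cdot\|_F$, $\|\cdot\|_*$ and $\|\cdot\|_4$. "With high probability" (w.h.p.) means with probability tending to one. We freely use Gaussian and spherical concentration, net arguments, and the standard singular value bounds for random matrices [12].

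## 2. Low Mutual Coherence Projection Construction

**Theorem 3.** *Under (1), for every $\varepsilon>0$, w.h.p. there is a $P$ with $\mu(PD)\le(1+\varepsilon)\mu_*$.*

The following lemma moves a Gaussian vector into a family of slabs. It is a transport version of the slab estimates used in [9].

**Lemma 1.** *Let $u_1,\dots,u_r\in\mathbb R^m$, $b_1,\dots,b_r\ge0$ and $g\sim N(0,I)$. There is an odd map $T$ such that $T$ and $\mathrm{id}-T$ are 1-Lipschitz, and $Y=T(g)$ satisfies*
$$\mathbb P(|\langle u_i,Y\rangle|>b_i+1)\le e^{-\ell^2/2},\qquad 
\mathbb E(Y-g)(Y-g)^T\preceq\ell^2\sum_i\mathbb P(|\langle u_i,g\rangle|>b_i)\,u_iu_i^T .$$

*Proof.* Let $\psi_i(s)=\frac{\ell^2}2(|s|-b_i)_+^2$ and $\Psi(y)=\sum_i\psi_i(\langle u_i,y\rangle)$. Let $T$ be the Brenier map from $N(0,I)$ to the law with density proportional to $e^{-|y|^2/2-\Psi(y)}$. It is odd by uniqueness. Since $\Psi$ is convex, Caffarelli's theorem [13] gives $0\preceq\nabla T\preceq I$, and hence both Lipschitz bounds.

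By Prékopa's theorem, the density of $\langle u_i,Y\rangle$ is that of $\langle u_i,g\rangle$, multiplied by $e^{-\psi_i}$ and by an even log-concave function. All three factors are nonincreasing on $[0,\infty)$. The first claim follows because $\psi_i(s+b_i+1)\ge\psi_i(s)+\ell^2/2$ for $s\ge0$. We also get $\mathbb P(|\langle u_i,Y\rangle|>b_i)\le\mathbb P(|\langle u_i,g\rangle|>b_i)$.

It remains to bound the covariance of $Y-g$ by $H=\mathbb E\nabla^2\Psi(Y)$. The Poincaré and Cramér–Rao inequalities give
$$\operatorname{Cov}(Y-g)\preceq I-\mathbb E\nabla T,\qquad \mathbb E\nabla T\succeq\operatorname{Cov}(Y)\succeq(I+H)^{-1}\succeq I-H.\qquad\blacksquare$$

**Proof of Theorem 3.**

*1. An algebraic frame.* By the prime number theorem, and since zero rows can be appended to $P$, we may assume $m=2(p-1)$ with $p$ prime. Fix $R\ge2$ with $p^R\ge n^3$. To a polynomial $f$ over $\mathbb F_p$ with degree at most $R$ and $f(0)=0$, associate the vector
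$$\sqrt2\,\big(\cos(2\pi f(x)/p),\ \sin(2\pi f(x)/p)\big)_{x\ne0}.$$
For uniform $f$ the values $f(x)$, $x\ne0$, are uniform and pairwise independent, so this vector is isotropic. Weil's bound [14] states that $|\sum_xe^{2\pi if(x)/p}|\le(R-1)\sqrt p$ for nonzero such $f$. Sampling $n$ polynomials independently therefore yields a matrix $S$, now fixed, with
$$|S_j|^2=m,\qquad|\langle S_i,S_j\rangle|\le C\sqrt m\quad(i\ne j),\qquad\|S-\sqrt n\,\hat S\|\le C\sqrt{m\ell},\tag{2}$$
where $\hat S=(SS^T)^{-1/2}S$.

*2. Projection onto the row space.* Let $D_1$ consist of the last $d_1=\lceil n/\ell\rceil$ rows of $D$. Let $\Pi$ be the orthogonal projector onto the span of the other rows. In the rest of this proof we write $q$ for $(d-d_1)/n$, which has the same limit.

Write $\hat S\Pi=A\hat S+B$ with $A=\hat S\Pi\hat S^T$. Then $B\hat S^T=0$ and $BB^T=A-A^2$. Spherical concentration and a net give $\|A-qI\|\le C\sqrt{m/n}$ w.h.p.

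By rotation invariance, $\hat B=(BB^T)^{-1/2}B$ has the law of the polar factor of $G(I-\hat S^T\hat S)$, where $G$ is an $m\times n$ standard Gaussian matrix. Couple them to be equal, independently of $D_1$. Then $\|G-\sqrt n\hat B\|\le C\sqrt m$ w.h.p. Hence $M^0=\sqrt{n/q}\,\hat S\Pi$ satisfies
$$\|M^0-\sqrt q\,S-\sqrt{1-q}\,G\|\le C\sqrt{m\ell}.\tag{3}$$

*3. Removing large inner products.* Let $t^2=2(1+\varepsilon)(1-q^2)\log(n/m)$. For $j=1,\dots,n$ we define $Y_j=T_j(G_j)$ and $X_j=\sqrt q\,S_j+\sqrt{1-q}\,Y_j$. Put
$$u_i=\sqrt{\tfrac{1-q}m}\,X_i,\qquad v_k=\sqrt{\tfrac{q(1-q)}m}\,S_k,\qquad a_{ij}=\sqrt{\tfrac qm}\,\langle X_i,S_j\rangle .$$
The map $T_j$ is given by Lemma 1 for two families of slabs:

- the vectors $u_i$, $i<j$, with thresholds $(t-|a_{ij}|)_+$;
- the vectors $v_k$, $k>j$, with threshold $t$.

W.h.p. no threshold is exceeded by more than 1. For $i<j$, (2) gives $a_{ij}=\langle v_j,Y_i\rangle+O(1)$. Consequently
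$$\frac{|\langle X_i,X_j\rangle|}{\sqrt m}=|a_{ij}+\langle u_i,Y_j\rangle|\le\max(t,|a_{ij}|)+1\le t+C.\tag{4}$$

*4. The correction is small.* Let $p_{ij}=\mathbb P_g(|\langle u_i,g\rangle|>(t-|a_{ij}|)_+)$ and $\theta=t/(1-q^2)$. Given the earlier columns, $Y_i$ is a centered 1-Lipschitz image of $G_i$, and $|Y_i|\le|G_i|$. Thus w.h.p. $|X_i|^2\le(1+1/\ell)m$ for all $i$, and a net argument gives $\|X\|\le C\sqrt n$. On this event the Chernoff bound gives
$$p_{ij}\le f_{ij}:=\min\Big\{1,\ \exp\big(\theta|\langle v_j,Y_i\rangle|-\theta t+\tfrac12\theta^2(1-q)+C\theta\big)\Big\}.$$
Since $|v_j|^2+1-q=1-q^2$, there is $c\in(0,\frac12)$ such that
$$\mathbb E[f_{ij}\mid G_1,\dots,G_{i-1}]\le2e^{C\theta}(m/n)^{1+\varepsilon}\le m^{1-c}/n.$$
The bound $m^{1-c}/n$ also holds for $\mathbb P(|\langle v_k,g\rangle|>t)$.

We claim that w.h.p. all row and column sums of $(f_{ij})_{i<j}$ are $O(m^{1-c})$. For fixed $j$ this follows from $\mathbb E\exp\sum_{i<j}f_{ij}\le\exp((e-1)m^{1-c})$. For fixed $i$, regard $\log(\sqrt m+\sum_{j>i}f_{ij})$ as a function of $Y_i$. By (2), its squared gradient is at most
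$$C\theta^2\,\frac{\sum_jf_{ij}^2+m^{-1/2}(\sum_jf_{ij})^2}{(\sqrt m+\sum_jf_{ij})^2}\le C\theta^2m^{-1/2}.$$
Its conditional mean is at most $\log(2m^{1-c})$, so Gaussian concentration in $G_i$ proves the claim.

Let $\Gamma_j$ be the conditional covariance of $Y_j-G_j$ given the earlier columns. Lemma 1 now gives, w.h.p.,
$$\max_j\operatorname{tr}\Gamma_j=\tilde O(m^{1-c}),\qquad\Big\|\sum_j\Gamma_j\Big\|=\tilde O(nm^{-c}).$$
The first bound and concentration give $\max_j|Y_j-G_j|=o(\sqrt m)$. Hence $|X_j|^2=(1+o(1))m$ uniformly in $j$.

For a unit vector $x$, the variable $\zeta_j=\langle x,Y_j-G_j\rangle$ is conditionally 1-subgaussian, with conditional variance $s_j^2=x^T\Gamma_jx$. By $e^y-1\le ye^y$ and Cauchy–Schwarz, the conditional mean of $e^{\zeta_j^2/8}$ is at most $1+Cs_j$. Thus $\mathbb E\exp\sum_j(\zeta_j^2/8-Cs_j)\le1$. A union bound over a net gives, w.h.p.,
$$\|Y-G\|^2\le C\Big(m+\sqrt{n\,\|\textstyle\sum_j\Gamma_j\|}\Big).$$
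By (3), after decreasing $c$, the matrix $V=X-M^0$ satisfies $\|V\|\le\sqrt n\,m^{-c}$.

*5. Realizing the correction.* We use the reserved rows, in the manner of the multistage method of Kim and Roche [15]. Set
$$M=M^0+VD_1^TD_1/d_1=X+E,\qquad E=VW,\qquad W=D_1^TD_1/d_1-I.$$
The rows of $M$ lie in the row space of $D$, so $M=PD$ for some $P$.

The matrices $X,V$ are independent of $D_1$. For fixed $x,y$, Bernstein's inequality gives $x^TWy=\tilde O(|x||y|/\sqrt n)$ with probability at least $1-n^{-3}$. Hence w.h.p. $\langle X_i,E_j\rangle=\tilde O(m^{1/2-c})$ for all $i,j$.

Let $g_l$ denote the columns of $D_1$. For $i\ne j$, the matrix $L=d_1^{-1}\sum_{l\ne i,j}V_lg_l^T$ is independent of $g_i,g_j$ and has norm $\tilde O(m^{-c})$. The vectors $E_i,E_j$ differ from $Lg_i,Lg_j$ by $\tilde O(m^{-c})$. Therefore, w.h.p. for all $i\ne j$,
$$|E_j|=\tilde O(m^{1/2-c}),\qquad\langle E_i,E_j\rangle=\tilde O(m^{1/2-2c}).$$
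Together with (4), this gives $\mu(M)\le(1+o(1))t/\sqrt m\le(1+\varepsilon)\mu_*$. $\blacksquare$

## 3. Mutual Coherence Lower Bound for All Projections

**Theorem 4.** *Under (1), for every $\varepsilon\in(0,1)$ and all large $n$,*
$$\mathbb P\big(\mu_m(D)<(1-\varepsilon)\mu_*\big)\le e^{-cn}.$$

The proof rests on two propositions, which are proved in the Appendix. In both, $m$ and $n$ satisfy (1). The first says that a matrix which annihilates a random subspace can be correlated with Gaussian noise.

**Proposition 1.** *Let $m\le k\le N\le n$, and let $K$ be an $N\times k$ standard Gaussian matrix. Let $\mathcal M$ be a set of at most $e^{Cmn\ell}$ matrices in $\mathbb R^{m\times N}$ with orthonormal rows. Suppose a random $M\in\mathcal M$ satisfies $\|MK\|_*\le m$ on an event $\mathcal E$ of probability at least $e^{-mn/\ell^{12}}$. Then the law of $M$ given $\mathcal E$ can be coupled with a standard Gaussian $G\in\mathbb R^{m\times N}$ so that*
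$$\|\mathbb E\,MG^T-\sqrt k\,I\|_*=O(m\sqrt n/\ell^5).$$

For one row this is a form of Gordon's escape theorem [16]. Montanari and Zhou [17] obtain a related transport bound, which is sharp for one row and sharp up to a constant for a fixed number of rows. The matrix comparison of Ghane, Malik and Hassibi [18] assumes convexity and a fixed small dimension, so it does not cover our setting.

The second proposition turns this correlation into large inner products.

**Proposition 2.** *Let $(X,g,\iota)$ be jointly distributed. Assume that $X\in\mathbb R^m$ and $\iota$ take finitely many values, $|X|^2=m$, and $g\sim N(0,I_m)$ is independent of $\iota$. Let $\rho$ be a function of $\iota$ with $\mathbb E\rho^2=1$. Let $\Sigma=\mathbb EXX^T$, let $X'$ be an independent copy of $X$, and put $\xi=\langle X,X'\rangle/\sqrt m$. Suppose that $c\le w\le1$, $0\le t\le C\sqrt\ell$, and*
$$\mathbb E(|\xi|-t)_+^2=\tilde O(m/n),\tag{5}$$
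$$\|\mathbb E\,\rho Xg^T-w\Sigma^{1/2}\|_F=O(\sqrt m/\ell).\tag{6}$$
*Then $t\ge(1-o(1))\sqrt{2(2w^2-w^4)\log(n/m)}$.*

We will have $w^2\to1-q$, so that $2w^2-w^4\to1-q^2$. Note that (5) and Hölder's inequality imply, for every $m\times m$ matrix $\Delta$,
$$\|\Sigma\|_F^2=m\,\mathbb E\xi^2\le C\ell m,\qquad\|\Sigma^{1/2}\Delta\|_F\le C(\ell m)^{1/4}\|\Delta\|_4.\tag{7}$$

To obtain (5), we show that a few columns nearly determine all the coherence constraints. The proof is the Gaussian perturbation argument used for margin bounds [19].

**Lemma 2.** *Let $u_1,\dots,u_N\in\mathbb R^m$ be unit vectors, with $N\le n$ and $n$ large. Let $t\ge0$ and let $s$ be a positive integer. There is a set $J$ of at most $s$ indices such that every $y$ with $|y|\le\sqrt m$ and $\max_{j\in J}|\langle y,u_j\rangle|\le t$ satisfies*
$$\frac1N\sum_i(|\langle y,u_i\rangle|-t-1)_+^2\le Cm\ell^2/s.$$

*Proof.* Draw $J$ by $s$ independent uniform samples. Fix $h\in\{1,2,4,\dots\}$ with $h\le\sqrt m$, and put $\sigma=h/(4\sqrt\ell)$ and $\alpha=17m\ell/(h^2s)$. Let $\mathcal Z$ be the set of $z$ for which $|\langle z,u_i\rangle|>t+h/2$ holds for at least $\alpha N$ indices, none of them in $J$. Each fixed $z$ lies in $\mathcal Z$ with probability at most $e^{-\alpha s}$.

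Suppose some $y$ as in the statement has $|\langle y,u_i\rangle|>t+h$ for at least $\alpha N$ indices. Then $\mathbb P_g(y+\sigma g\in\mathcal Z)\ge\frac12$. By Cauchy–Schwarz, $\mathbb P_g(\sigma g\in\mathcal Z)\ge\frac14e^{-m/\sigma^2}$. By Markov's inequality, the probability over $J$ that such a $y$ exists is at most $4e^{m/\sigma^2-\alpha s}\le4/n$.

Some $J$ therefore works for all $O(\ell)$ values of $h$. Summing $4h^2\alpha$ over these values proves the lemma. $\blacksquare$

**Proof of Theorem 4.** Let $t=(1-\varepsilon)\sqrt m\,\mu_*$, $N=n-\lceil n/\ell\rceil$ and $k=N-d$. For each set $\mathcal I$ of $N$ columns, $\ker D_{\mathcal I}$ is a uniformly distributed $k$-dimensional subspace. On an extended probability space, it is spanned by the columns of an $N\times k$ standard Gaussian matrix $K_{\mathcal I}$.

There are $e^{o(n)}$ sets $\mathcal I$. So, outside an event of probability $e^{-cn}$,
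$$\|D\|\le3\sqrt n,\qquad\sigma_{\min}(D_{\mathcal I})\ge c\sqrt n,\qquad\|K_{\mathcal I}\|\le3\sqrt n\quad\text{for all }\mathcal I.\tag{8}$$
Suppose that, for infinitely many $n$, (8) and $\mu_m(D)<t/\sqrt m$ hold together with probability at least $e^{-n}$. It suffices to derive a contradiction. On this event choose $P$ of rank $m$ with $\mu(PD)<t/\sqrt m$. The condition is open, so $P$ can be chosen measurably from a countable dense set.

*1. Column norms.* Let $\mathcal I$ index the $N$ shortest columns of $PD$. By (8), their squared norms are at most $9\ell\|P\|_F^2$ and have average at least $c\|P\|_F^2$. After rescaling $P$, we can write these columns as $r_ix_i$, where
$$|x_i|^2=m,\qquad\frac1N\sum_ir_i^2=1,\qquad0<r_i\le C\sqrt\ell .$$
Also write $PD_{\mathcal I}=\sqrt N\,A\hat M$, where $A\succ0$ and $\hat M$ has orthonormal rows. Then $\operatorname{tr}A^2=m$ and $\hat MK_{\mathcal I}=0$.

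*2. Restriction to one class.* Apply Lemma 2 to the vectors $x_i/\sqrt m$, with threshold $t+1$ and $s=\lceil n/\ell^{14}\rceil$. Classify the outcomes by $\mathcal I$, $J$, and the entries of $A$, $(r_i)$ and $(x_j)_{j\in J}$, rounded to precision $n^{-10}$. The logarithm of the number of classes is
$$O((n+m^2+sm)\ell)=o(mn/\ell^{12}).$$
Some class $\mathcal E$ thus has probability at least $e^{-mn/\ell^{12}}$.

Any two outcomes $(x_i),(x_i')$ in $\mathcal E$ satisfy, for every $j\in\mathcal I$,
$$\frac1N\sum_i\Big(\frac{|\langle x_i,x'_j\rangle|}{\sqrt m}-t-2\Big)_+^2=\tilde O(m/n).\tag{9}$$
For $j\notin J$ this is Lemma 2 with $y=x_j'$. For $j\in J$, the vector $x'_j$ nearly equals $x_j$, so only the term $i=j$ contributes.

*3. Coupling.* Round $\hat M$ to an $n^{-10}$-net of the matrices with orthonormal rows, and apply Proposition 1 with $K=K_{\mathcal I}$. This couples the outcome, conditioned on $\mathcal E$, with a Gaussian $G$ such that
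$$N^{-1/2}\,\mathbb E\hat MG^T=wI+\Delta,\qquad w=\sqrt{k/N},\qquad\|\Delta\|_*=O(m/\ell^5).$$
Cauchy–Schwarz gives $\|\Delta\|\le2$, so $\|\Delta\|_4^4=O(m/\ell^5)$.

Let $\bar A,\bar r_i$ be the values of $A,r_i$ at one fixed outcome in $\mathcal E$. Independently draw $\iota$ with $\mathbb P(\iota=i)=\bar r_i^2/N$. Let $g=G_\iota$ and $\rho=1/\bar r_\iota$, and let $X$ be $x_\iota$ rounded to a finite $n^{-10}$-net of its sphere. Then $\mathbb E\rho^2=1$, and (9) gives (5) with $t+3$ in place of $t$.

Up to Frobenius errors $O(1/n)$, we have $\Sigma^{1/2}=\bar A$ and
$$\mathbb E\,\rho Xg^T=\frac1N\sum_i\bar r_i\,\mathbb E\,x_iG_i^T=\bar A(wI+\Delta).$$
So (6) follows from (7). Since $w^2\to1-q$, Proposition 2 gives $t+3\ge(1-o(1))\sqrt m\,\mu_*$, a contradiction. $\blacksquare$

Theorems 3 and 4 together prove Theorem 2.

## 4. Comparing the Mutual Coherence

Under (1), the benchmarks compare as follows.

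| Design | Asymptotic value of $\sqrt m\,\mu$ |
|---|---|
| Welch bound | $1$ |
| Best unconstrained matrix | $O(1)$, by (2) |
| Best projection of a Gaussian $D$ | $\sqrt{2(1-q^2)\log(n/m)}$ |
| Random orthogonal projection of $D$ | $2\sqrt{\log n}$, by [8] |

The two problems that motivate DMCM and DMCM-P thus have optimal values of different orders.

If $m=n^{a+o(1)}$ with $0<a<1$, the best projection multiplies the sparsity certified by Theorem 1 by
$$\sqrt{\frac{2}{(1-q^2)(1-a)}}+o(1)$$
relative to a random projection. For the redundancy $n=2d$ used in [4] and $m=\sqrt n$, this factor is $4/\sqrt3\approx2.31$. These are asymptotic statements, and they do not predict the values at the small sizes tested in [4].

## 5. Conclusions

We found the optimal mutual coherence of a projected Gaussian dictionary, including its leading constant, when $d/n\to q\in(0,1)$ and $n^\gamma\le m\le n^{1-\gamma}$. The lower bound applies to every design method, whatever its running time.

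The ideal model in [4] also requires the columns of $PD$ to have exactly unit norm. Our lower bound covers that model, while our construction equalizes the norms only up to a factor $1+o(1)$. The construction uses optimal transport maps, and we do not claim an efficient implementation. The cases $q=1$ and $m$ proportional to $n$ are not covered.

## Appendix

### A. Proof of Proposition 1

Put $\delta=\ell^{-6}$, and let $\pi$ be the law of $M$ given $\mathcal E$. As the coupling varies, the matrices $\mathbb E\,GM^T$ form a compact convex set. By the minimax theorem, it suffices to find, for each $T$ with $\|T\|\le1$, a coupling with
$$\mathbb E\langle TM,G\rangle\ge\sqrt k\,\|T\|_*-O(\delta\ell m\sqrt n).$$
By Kantorovich duality, this amounts to showing that every $\psi:\mathcal M\to\mathbb R$ satisfies
$$\mathbb E\max_{M\in\mathcal M}\{\psi(M)+\langle TM,G\rangle\}\ge\mathbb E_\pi\psi+\sqrt k\,\|T\|_*-O(\delta\ell m\sqrt n).\tag{10}$$

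*1. Interpolation.* We follow the interpolation proof of Gordon's inequality. Let $\Phi$ be a mollification of $Y\mapsto\|TY\|_*$ on $\mathbb R^{m\times k}$, with uniform error at most 1. Its gradient has the form $T^T\Lambda$ with $\|\Lambda\|\le1$.

Let $W,G,G_0$ be standard Gaussian matrices, independent of each other and of everything else. With $\beta=\sqrt n/\delta$ and $\lambda=\delta\sqrt n$, define
$$H_s(M)=\psi(M)-\Phi(\sqrt s\,MK+\sqrt{1-s}\,W)+\sqrt{1-s}\,\langle TM,G\rangle+\delta\langle M,G_0\rangle,$$
$$F_s=\beta^{-1}\log\sum_{M\in\mathcal M}e^{\beta H_s(M)},\qquad f(s)=\lambda^{-1}\log\mathbb Ee^{\lambda F_s}.$$
Let $\mathbb E_s$ denote expectation when the Gaussian matrices are tilted by $e^{\lambda F_s}$ and then $M,M'$ are drawn independently with weights proportional to $e^{\beta H_s}$. Write $V,V'$ for the corresponding gradients of $\Phi$.

In Gaussian integration by parts, the Laplacians of $\Phi$ cancel because $MM^T=I$. Using $\|V\|_F^2\le m$, we obtain
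$$f'(s)\le\frac\beta4\,\mathbb E_s\Big[\|M^TV-M'^TV'\|_F^2-\|V-V'\|_F^2-\|T(M-M')\|_F^2\Big]+\frac{\lambda m}2 .$$
The first two terms in the bracket sum to $2\operatorname{tr}(V^T(I-MM'^T)V')$. Write
$$I-MM'^T=\tfrac12(M-M')(M-M')^T-\Omega,$$
where $\Omega$ is the antisymmetric part of $MM'^T$. The symmetric part contributes at most $\|T(M-M')\|_F^2$, and the other part at most $2\|\Omega\|_*$. Hence
$$f'(s)\le\tfrac12\beta\sqrt m\,(\mathbb E_s\|\Omega\|_F^2)^{1/2}+\tfrac12\lambda m.\tag{11}$$

*2. The antisymmetric part.* Overlap matrices are known to become symmetric after a perturbation in vector spin glasses [20]. We need a quantitative bound.

Fix an antisymmetric $m\times m$ matrix $J$ with $\|J\|_F=1$, acting on $\mathbb R^{m\times N}$ by left multiplication. Take derivatives in $G_0$ and put $U=e^{\lambda F_s/2}J\nabla F_s$. Integration by parts gives
$$0\le\mathbb E(\langle G_0,U\rangle-\operatorname{div}U)^2=\mathbb E|U|^2+\mathbb E\operatorname{tr}((\nabla U)^2).$$
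Here $\nabla U=e^{\lambda F_s/2}JQ$, with $Q=\nabla^2F_s+\frac\lambda2\nabla F_s\otimes\nabla F_s$. Therefore
$$\mathbb E_s\operatorname{tr}(JQJ^TQ)\le\mathbb E_s|J\nabla F_s|^2\le\delta^2 .$$

Under the weights $e^{\beta H_s}$, the gradient $\nabla F_s$ is $\delta$ times the mean of $M$, and $\nabla^2F_s$ is $\beta\delta^2$ times its covariance. Since $\beta\ge\lambda/2$, the operator $Q$ dominates $\lambda\delta^2/2$ times the second moment of $M$. It follows that $\mathbb E_s\langle JM,M'\rangle^2\le4/(\lambda\delta)^2$.

Summing over an orthonormal basis of antisymmetric matrices gives $\mathbb E_s\|\Omega\|_F^2\le2m^2/(\lambda\delta)^2$. By (11) and (1),
$$f'(s)\le m^{3/2}\delta^{-3}+\tfrac12\delta m\sqrt n\le\delta m\sqrt n .$$

*3. Endpoints.* Restricting to $\mathcal E$ and applying Jensen's inequality gives
$$f(1)\ge\mathbb E_\pi\psi-m-1-\delta m\sqrt n.$$
The function $F_0$ is $\sqrt{3m}$-Lipschitz, so $f(0)\le\mathbb EF_0+\frac32\lambda m$. Since $\mathbb E\|TW\|_*\ge(\sqrt k-\sqrt m)\|T\|_*$,
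$$\mathbb EF_0\le\mathbb E\max_M\{\psi(M)+\langle TM,G\rangle\}-(\sqrt k-\sqrt m)\|T\|_*+1+\delta m\sqrt n+\beta^{-1}\log|\mathcal M|.$$
Combining these bounds proves (10). $\blacksquare$

### B. Regular Vectors

We decompose the law of $X$ into pieces whose centered inner products behave like Gaussian variables.

**Definition 2.** A centered random vector $Z\in\mathbb R^m$ with $|Z|=O(\sqrt m)$ and covariance $\Gamma$ is *$\kappa$-regular* if every event $B$ of probability $b>0$ satisfies
$$|\mathbb E[Z\mid B]|^2+m^{-1}\|\mathbb E[ZZ^T\mid B]-\Gamma\|_*^2\le\kappa\log(e/b).$$
It is *regular* if this holds with $\kappa=\tilde O(1)$.

It suffices to check events determined by $Z$. Indeed, $\mathbb P(B\mid Z)$ is an average of indicators of such events, and $b\sqrt{\log(e/b)}$ is concave.

Taking $B$ to be a tail event shows that, for $|v|\le1$, $\|A\|\le1$ and $u\ge0$,
$$\mathbb P(\langle v,Z\rangle\ge u)\le e^{1-u^2/\kappa},\qquad\mathbb P(Z^TAZ-\operatorname{tr}A\Gamma\ge u\sqrt m)\le e^{1-u^2/\kappa}.\tag{12}$$
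In particular $\|\Gamma\|=O(\kappa)$.

The definition also shows what happens when a regular vector is conditioned on an event of probability at least $1/n$. Its mean moves by $\tilde O(1)$, its covariance moves by $\tilde O(\sqrt m)$ in nuclear norm, and it is regular again after recentering.

The next lemma is an entropy decomposition in the spirit of [21], with the von Neumann entropy as potential.

**Lemma 3.** *Let $X$ take finitely many values, with $|X|^2=m$. There is a function $a$ of $X$, with Shannon entropy $H(a)=O(m/\ell^5)$, such that $X-\mathbb E[X\mid a]$ is $O(\ell^6)$-regular conditionally on each value of $a$.*

*Proof.* Let $v=(\sqrt m,X)/\sqrt{2m}$, $\varrho_B=\mathbb E[vv^T\mid B]$, and $\mathsf S(\varrho)=-\operatorname{tr}\varrho\log\varrho$. Choose a partition $a$ of the support that minimizes
$$H(a)+m\ell^{-6}\,\mathbb E\,\mathsf S(\varrho_a).$$
Comparison with the trivial partition gives $H(a)\le m\ell^{-6}\log(m+1)$.

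Split a cell along a subset $B$ of conditional probability $b$. Per unit mass of the cell, $H$ increases by at most $b\log(e/b)$. The average of $\mathsf S$ decreases by
$$b\,\mathsf D(\varrho_B\|\varrho_a)+(1-b)\,\mathsf D(\varrho_{B^c}\|\varrho_a)\ge\tfrac b2\|\varrho_B-\varrho_a\|_*^2 .$$
Here $\mathsf D$ is the quantum relative entropy, and we used the quantum Pinsker inequality $\mathsf D(\varrho\|\varrho')\ge\frac12\|\varrho-\varrho'\|_*^2$ [22].

Minimality now gives $\|\varrho_B-\varrho_a\|_*^2\le2\ell^6\log(e/b)/m$. The off-diagonal block gives the required bound on the mean. The lower diagonal block, together with that bound and $|\mathbb E[X\mid a]|\le\sqrt m$, gives the bound on the second moment. $\blacksquare$

For log-concave vectors, the central limit problem for inner products was studied in [23]. We need a version for exponential moments of regular vectors. Its proof uses the Gaussian shift from the dual Sudakov inequality [24].

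**Lemma 4.** *Let $Z,Z'$ be independent and regular, with covariances $\Gamma,\Gamma'$. Let $v=\operatorname{tr}(\Gamma\Gamma')/m$ and $|\theta|=\tilde O(1)$. Outside an event of probability $e^{-m^{1/3}}$,*
$$\log\mathbb E\big[e^{\theta\langle Z,Z'\rangle/\sqrt m}\mid Z\big]=\tfrac12\theta^2v+O(m^{-1/15}).$$
*The left side is always $\tilde O(1)$. Consequently the same formula holds for the unconditional expectation.*

*Proof.* For $|h|=\tilde O(1)$, (12) gives $0\le\log\mathbb Ee^{\langle h,Z'\rangle}=\tilde O(1)$. Let $\mathbb E_h$ denote expectation under the tilt by $e^{\langle h,Z'\rangle}$. The density of this tilt has $L^2$ norm $e^{\tilde O(1)}$. By Cauchy–Schwarz, the bounds (12) persist under the tilt, with a larger $\kappa=\tilde O(1)$.

Thus $z_h=\mathbb E_hZ'$ and $\Sigma_h=\mathbb E_hZ'Z'^T$ satisfy $|z_h|+\|\Sigma_h\|=\tilde O(1)$ and $\|\Sigma_h-\Gamma'\|_*=\tilde O(\sqrt m)$. In particular,
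$$\|\Sigma_h-\Gamma'\|_F^2=\tilde O(\sqrt m).$$

Put $R(h)=z_h-\Gamma'h$, $\sigma^2=m^{-5/6}$, and
$$F(y)=\nabla_y\log\mathbb Ee^{\langle y,Z'\rangle-\sigma^2|Z'|^2/2}-\Gamma'y .$$
For an independent standard Gaussian $g$, let $L=e^{\sigma\langle g,Z'\rangle-\sigma^2|Z'|^2/2}$. Then
$$F(h+\sigma g)=\mathbb E_h[Z'L]/\mathbb E_hL-\Gamma'(h+\sigma g).$$
Let $\eta$ be the inner product of two independent tilted copies of $Z'$. It is subgaussian at scale $\tilde O(\sqrt m)$ and has mean $|z_h|^2$. Direct calculation gives
$$\mathbb E_g(\mathbb E_hL-1)^2=\mathbb E(e^{\sigma^2\eta}-1)=\tilde O(m^{-2/3}),$$
$$\mathbb E_g\big|\mathbb E_h[Z'L]-z_h-\sigma\Sigma_hg\big|^2=\mathbb E\,\eta(e^{\sigma^2\eta}-1-\sigma^2\eta)=\tilde O(m^{-1/6}).$$
Also $\mathbb E|\sigma\Sigma_hg|^2=\tilde O(m^{1/6})$ and $\mathbb E|\sigma(\Sigma_h-\Gamma')g|^2=\tilde O(m^{-1/3})$. Hence, with probability at least $\frac12$ over $g$,
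$$|F(h+\sigma g)-R(h)|=\tilde O(m^{-1/12}).\tag{13}$$

Now take $h=\theta Z/\sqrt m$ and fix $u\in[0,1]$. For a sufficiently large constant $C$, let
$$\mathcal S=\{(h,y):|\langle h,F(y)\rangle|>m^{-1/15},\ |F(y)|\le\ell^C\}.$$
By (12) for $Z$, we have $\mathbb P((h,\sigma g)\in\mathcal S)\le\exp(-m^{13/15}/\ell^{C'})$. The second moment of the likelihood ratio of $(h,uh+\sigma g)$ with respect to $(h,\sigma g)$ is at most $\mathbb Ee^{|h|^2/\sigma^2}=\exp\tilde O(m^{5/6})$. Since $13/15>5/6$, (13) and Cauchy–Schwarz give
$$\mathbb P(|\langle h,R(uh)\rangle|>2m^{-1/15})\le2\,\mathbb P((h,uh+\sigma g)\in\mathcal S)\le e^{-\sqrt m}.$$

Finally,
$$\log\mathbb E_{Z'}e^{\langle h,Z'\rangle}=\tfrac12h^T\Gamma'h+\int_0^1\langle h,R(uh)\rangle\,du .$$
The integrand is always $\tilde O(1)$. By Fubini's theorem and Markov's inequality, the integral is $O(m^{-1/15})$ outside probability $e^{-\sqrt m/2}$. By (12) at level $m^{1/4}$, we have $h^T\Gamma'h=\theta^2v+\tilde O(m^{-1/4})$ outside probability $\exp(-\sqrt m/\ell^C)$. $\blacksquare$

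### C. Proof of Proposition 2

*1. Decomposition.* Apply Lemma 3 conditionally on each value of $\iota$. Let the label $a$ consist of $\iota$ and the resulting cell. Given any value of $\iota$, the mutual information between $g$ and $a$ is $O(m/\ell^5)$.

Talagrand's inequality [25] states that $W_2^2(\nu,N(0,I))\le2\,\mathrm{KL}(\nu\|N(0,I))$. It provides a standard Gaussian $\tilde g$, independent of $a$, with $\mathbb E[|g-\tilde g|^2\mid\iota]=O(m/\ell^5)$.

For $h=\rho(g-\tilde g)$, the matrix $\mathbb Ehh^T$ has norm at most 4 and trace $O(m/\ell^5)$. By Cauchy–Schwarz, $\mathbb EXh^T=\Sigma^{1/2}\Delta$ with $\Delta^T\Delta\preceq\mathbb Ehh^T$. By (7), replacing $g$ by $\tilde g$ preserves (6). We therefore assume that $g$ is independent of $a$.

Write
$$S_a=\mathbb E[X\mid a],\quad Z=X-S_a,\quad\Gamma_a=\mathbb E[ZZ^T\mid a],\quad B_a=\mathbb E[Zg^T\mid a].$$
Then $\|B_a\|^2\le\|\Gamma_a\|=O(\ell^6)$ and $\mathbb E\rho B_a=\mathbb E\rho Xg^T$. Also $\Sigma=\Sigma_S+\bar\Gamma$, where $\Sigma_S=\mathbb ES_aS_a^T$ and $\bar\Gamma=\mathbb E\Gamma_a$. Let $(b,Z',g')$ be an independent copy of $(a,Z,g)$, with $X'=S_b+Z'$.

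*2. The available variance.* Let $s_b=S_b/|S_b|$, chosen arbitrarily on the unit sphere if $S_b=0$. Define
$$v_{ab}=\frac{\operatorname{tr}\Gamma_a\Gamma_b}m,\qquad e_{ab}=\frac{S_b^TB_as_b}{\sqrt m}\,\mathbf 1\{|S_b|^2\ge m/\ell^7\},\qquad\sigma_{ab}^2=v_{ab}+e_{ab}^2+e_{ba}^2 .$$
The indicator changes $e_{ab}^2$ by $O(1/\ell)$.

Put $Q=2\Sigma^{1/2}-I$. Apply $x^2\ge2\alpha x-\alpha^2$ with $x=S_b^TB_as_b/\sqrt m$ and $\alpha=w\rho|S_b|/\sqrt m$, where $\rho$ belongs to the label $a$. By (6) and (7),
$$\mathbb Ee_{ab}^2\ge\frac{w^2}m\operatorname{tr}(\Sigma_SQ)-o(1).$$
Expanding $\|\bar\Gamma-w^2Q\|_F^2\ge0$ gives
$$\mathbb Ev_{ab}=\frac{\|\bar\Gamma\|_F^2}m\ge\frac{2w^2\operatorname{tr}(\bar\Gamma Q)-w^4\operatorname{tr}Q^2}m .$$
Thus $\mathbb E\sigma_{ab}^2\ge m^{-1}\operatorname{tr}(2w^2\Sigma Q-w^4Q^2)-o(1)$. For an eigenvalue $x\ge0$ of $\Sigma^{1/2}$,
$$2w^2x^2(2x-1)-w^4(2x-1)^2=(2w^2-w^4)(2x^2-1)+2w^2(x-1)^2(2x+1-w^2).$$
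The last term is nonnegative, and the average of $x^2$ is 1. Therefore
$$\mathbb E\sigma_{ab}^2\ge2w^2-w^4-o(1).$$

Fix $\varepsilon\in(0,1)$. Call $(a,b)$ *good* if $\sigma_{ab}^2\ge(1-\varepsilon)(2w^2-w^4)$. Since $\sigma_{ab}^2=\tilde O(1)$, good pairs have total probability at least $\ell^{-C}$.

*3. Increasing the linear terms.* Let $\tau^2=2(1-\varepsilon)\log(n/m)$. For a good pair put $\theta=\tau/\sigma_{ab}$, and let $\varsigma$ be the sign of $\langle S_a,S_b\rangle$, with $\varsigma=1$ at zero. If $e_{ab}\ne0$, define the half-space
$$\mathcal A_{ab}=\{g:\varsigma\operatorname{sign}(e_{ab})\langle s_b,g\rangle\ge\theta|e_{ab}|\}.$$
In all other cases let $\mathcal A_{ab}=\mathbb R^m$. The density $\varphi_{ab}=\mathbf 1_{\mathcal A_{ab}}/\mathbb P(g\in\mathcal A_{ab})$ is bounded by
$$\Phi:=C(1+\tau)e^{\tau^2/2}=\tilde O((n/m)^{1-\varepsilon})\le n.$$

Let $\tilde\varphi_{ab}$ be its component in Hermite degrees at least two, and put $R_{ab}=\langle S_b,\mathbb E[Z\tilde\varphi_{ab}(g)\mid a,b]\rangle/\sqrt m$. A standard normal variable conditioned to exceed $u$ has mean at least $u$. Computing the component of degree one therefore gives, for good pairs,
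$$\varsigma\,\big\langle S_b,\mathbb E[Z\mid a,b,\ g\in\mathcal A_{ab}]\big\rangle/\sqrt m\ge\theta e_{ab}^2-|R_{ab}|.\tag{14}$$

We bound the remainder on average. Insert the signs of $R_{ab}$, average over $b$, and apply Cauchy–Schwarz with $\mathbb E[|Z|^2\mid a]\le m$. With a third independent label $b'$, this gives
$$(\mathbb E|R_{ab}|)^2\le\mathbb E_{a,b,b'}\big[|\langle S_b,S_{b'}\rangle|\,|\mathbb E_g\tilde\varphi_{ab}\tilde\varphi_{ab'}|\big].\tag{15}$$

Each $\varphi_{ab}$ is a function of $\langle s_b,g\rangle$. Let $\varphi_j$ be its normalized Hermite coefficients. Gaussian hypercontractivity [26] gives
$$\sum_j\varphi_j^2\ell^{-j}\le\|\varphi_{ab}\|_{L^{1+1/\ell}}^2\le e^2.$$
With $r=|\langle s_b,s_{b'}\rangle|$, the last factor in (15) is thus at most $e^2\ell^2r^2$ if $r\le1/\ell$. It is always at most $\Phi$.

Put $\eta=|\langle S_b,S_{b'}\rangle|/\sqrt m\le\sqrt m$. Nonzero terms in (15) have $r\le\ell^7\eta/\sqrt m$. By Jensen's inequality and (5), $\mathbb E(\eta-t)_+^2=\tilde O(m/n)$. Hence (15) is at most
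$$\tilde O(m^{-1/2})\,\mathbb E\eta^3+m\Phi\,\mathbb P(\eta>\sqrt m/\ell^8)=\tilde O\big(m^{-1/2}+\Phi\,m/n\big)\le n^{-c}.$$

By Markov's inequality and (5), we can now fix a good pair $(a,b)$ with
$$|R_{ab}|+|R_{ba}|=o(1),\qquad\mathbb P(|\xi|>t+1\mid a,b)=\tilde O(m/n).$$
Let $\mathbb P_1$ be the law conditioned on this pair, on $g\in\mathcal A_{ab}$, and on $g'\in\mathcal A_{ba}$. The two half-space events have joint probability at least $c\ell^{-1}\exp(-\theta^2(e_{ab}^2+e_{ba}^2)/2)$. Since $\theta^2\sigma_{ab}^2=\tau^2$,
$$p_1:=\mathbb P_1(|\xi|>t+1)\le\tilde O((m/n)^\varepsilon)\,e^{-\theta^2v_{ab}/2}.\tag{16}$$

*4. Increasing the bilinear term.* Under $\mathbb P_1$, write $Z=z+Y$ and $Z'=z'+Y'$, where $z,z'$ are the means. Then $|z|+|z'|=\tilde O(1)$, and $Y,Y'$ are independent and regular. Their parameter $v$ in Lemma 4 is $v_{ab}+\tilde O(m^{-1/2})$.

By the choice of $\varsigma$,
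$$|\xi|\ge\Xi:=\varsigma\big(\xi-\langle S_a,S_b\rangle/\sqrt m\big)=\Xi_0+L+L'+U.$$
Here $U=\varsigma\langle Y,Y'\rangle/\sqrt m$, and $L,L'$ are linear forms in $Y,Y'$ respectively, with coefficient vectors of norm $O(1)$. The constant $\Xi_0$ is $\tilde O(1)$, and (14) gives $\Xi_0\ge\theta(e_{ab}^2+e_{ba}^2)-o(1)$.

Let $\mathbb Q$ be $\mathbb P_1$ tilted by $e^{\theta U}$. By Lemma 4, the marginal densities of $Y$ and of $Y'$ under $\mathbb Q$, relative to $\mathbb P_1$, are $1+O(m^{-1/15})$ outside probability $e^{-m^{1/3}}$. They are bounded by $e^{\tilde O(1)}$ everywhere. So $L,L'$ have $\mathbb Q$-mean $o(1)$ and second moment $\tilde O(1)$.

Lemma 4 also gives, for $|u|\le1$,
$$\log\mathbb E_{\mathbb Q}e^{u(U-\theta v_{ab})}=\tfrac12u^2v_{ab}+O(m^{-1/15}).$$
Taking $u=\pm m^{-1/30}$ and using Jensen's inequality gives $\mathbb E_{\mathbb Q}U=\theta v_{ab}+o(1)$. Taking $u=\pm(1+v_{ab})^{-1/2}$ bounds the second moment of $U$. Thus
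$$\mathbb E_{\mathbb Q}\Xi\ge\theta\sigma_{ab}^2-o(1)=\tau\sigma_{ab}-o(1),\qquad\mathbb E_{\mathbb Q}\Xi^2=\tilde O(1).\tag{17}$$

Finally, apply Hölder's inequality with exponent $1+\varepsilon$, and use Lemma 4 at $(1+\varepsilon)\theta$. By (16) and $\theta^2v_{ab}\le\tau^2$,
$$\mathbb Q(\Xi>t+1)\le C\big(e^{(1+\varepsilon)\theta^2v_{ab}/2}\,p_1\big)^{\varepsilon/(1+\varepsilon)}=\tilde O\big((m/n)^{\varepsilon^3/(1+\varepsilon)}\big).$$
With the second moment bound in (17), this implies $\mathbb E_{\mathbb Q}\Xi\le t+1+o(1)$. Therefore
$$t+1+o(1)\ge\tau\sigma_{ab}\ge(1-\varepsilon)\sqrt{2(2w^2-w^4)\log(n/m)}.$$
Since $\varepsilon$ was arbitrary, the proposition follows. $\blacksquare$
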